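# K-Scaling Is Rigid: Collapse of Power-Decay Schedules Forces Regular Variation and One Critical Batch Size in Quadratic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which loss models can exhibit *K-scaling collapse*, in which the optimal peak learning rate (LR) and decay ratio depend on the token budget only through a normalized batch size (BS). We fix a power decay shape and a ceiling on peak LR, and study two models. One is the functional scaling law with arbitrary completely monotone signal and forgetting curves. The other is the expected risk of minibatch SGD, in its stable range, on infinite-dimensional Gaussian regression with label noise and an arbitrary trace-class spectrum. We assume no power law and no formula for the decay-ratio profile, and each hyperparameter may have its own critical batch size (CBS).

We prove a necessary and sufficient condition for collapse in the large-budget limit. Collapse forces the signal and an averaged forgetting kernel to be power laws up to slowly varying factors. It also forces the two CBSs to agree and the profile to lie in an explicit two-parameter family. For SGD with linear decay, the CBS exponent $b$, the decay-ratio exponent $\theta$ and the data exponent $\beta$ must then satisfy $\beta=2b+1/\theta-1$ and $b\le\beta\le(1+b)/2$. Examples attain every point of this range for $0<b<1$.

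## 1 Introduction

An LR schedule for pretraining is commonly specified by a peak $\eta$ and the fraction $r$ of steps spent decaying. The choice $r=1$ is pure decay, and $r<1$ is warmup–stable–decay (WSD). At token budget $D$ and BS $B$, the tuning problem is

$$(\eta^\star,r^\star)\in\underset{0\le\eta\le h,\ 0\le r\le1}{\arg\min}\ \mathcal L_{D,B}(\eta,r),\tag{1.1}$$

where $h$ is a fixed ceiling. Anonymous (2026), which we call the K-scaling paper, observes that solutions at different budgets approximately coincide as functions of $x=B/B_c(D)$. The peak grows until $x=1$, and from there the decay ratio falls. That paper proves this pattern under a functional scaling law (FSL) with power-law tails and fast forgetting.

Its empirical laws go beyond its theorem. They use a clipped power $\min\{1,x^{-\theta}\}$ for the decay ratio, fit $\theta$ independently of the CBS exponent, and in one variant give the two hyperparameters separate CBSs. One might hope to recover these laws by choosing a different spectrum or forgetting kernel. We determine everything that such a choice can achieve.

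**Theoretical results: rigidity of K-scaling.** Our results concern power decay without warmup, in the two models of Section 3. LR and BS enter through $\eta/B^\mu$. SGD has $\mu=1$, and the square-root rule has $\mu=1/2$. Suppose that the optima collapse onto some continuous K-shaped profile as $D\to\infty$. Then:

- **Collapse forces power laws.** The signal, the averaged forgetting kernel and the CBS are all regularly varying.
- **There is only one CBS.** The two transition scales have ratio tending to one. Within these models, this answers the question raised in Section 8 of the K-scaling paper.
- **Two numbers determine the profile.** We list all possible profiles. The one in the K-scaling paper is an endpoint of the list.

Write $B_c=D^{b+o(1)}$, let the profile fall as $x^{-\theta}$ for large $x$, and let the tuned excess loss be $D^{-\beta+o(1)}$.

> **Exponent bounds.** In either model, K-scaling with linear decay requires
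> $$\beta=2\mu b+\frac\mu\theta-1,\qquad \mu b\le\beta\le\frac{1+\mu b}{2},\qquad \frac23\le\frac{\theta(1-\mu b)}{\mu}\le1.\tag{1.2}$$

These bounds are sharp. In particular, under K-scaling the CBS of SGD cannot have a larger exponent than the reciprocal of its excess loss.

## 2 Related Work

**Functional scaling laws.** The FSL is due to Li et al. (2025). Li et al. (2026) and Bordelon & Mori (2026) optimize schedules for power-law spectra. Two thresholds in Li et al. (2026), the optimal decay exponent and the onset of capacity saturation, reappear as the endpoints of our admissible range. The closest work is the K-scaling paper. We use its coordinates, and our sufficiency proof follows its passage to a limiting objective. These works assume power laws. Our main contribution is the converse.

**Necessity of power laws.** Qiu et al. (2025) show that collapse of normalized loss curves requires a power-law compute-optimal frontier. Their hypothesis concerns loss values, whereas ours concerns only the locations of minimizers. Wang et al. (2026) characterize power-law signal and memory curves through spectral mass near zero, and fit a forgetting exponent near $1$ in language models. Wen et al. (2026) note that, for a power-law spectrum near that value, the optimal LR exponent nearly equals the data exponent. This is the equality case $\beta=\mu b$ of (1.2). Our use of dilation limits is in the spirit of Mercerian theorems for regular variation (Bingham et al., 1987, Chapter 5).

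## 3 Setup and Functional Scaling Laws

### 3.1 Schedules and Intrinsic Time

Fix $p,h,\mu>0$ and put $\alpha=p/(1+p)$. Linear decay has $p=1$ and $\alpha=1/2$. Over $N$ steps the schedule is

$$\eta(z)=\eta\min\Big\{1,\Big(\frac{N-z}{rN}\Big)^p\Big\},\qquad 0\le z\le N,$$

with $r=0$ meaning a constant LR. Define

$$\ell=\frac{\eta}{B^\mu},\qquad T=\ell D(1-\alpha r),\qquad \rho=\frac{(1-\alpha)r}{1-\alpha r},\qquad c(\rho)=1-\alpha+\alpha\rho .$$

Here $T$ is the intrinsic time and $\rho$ is the share of it spent decaying. The map $r\mapsto\rho$ is an increasing bijection of $[0,1]$. We have $r=\rho/c(\rho)$ and $Tc(\rho)=(1-\alpha)\ell D$.

### 3.2 Two Loss Models

**The FSL model.** Let $S$ and $K$ be Laplace transforms of nonzero finite positive measures on $[0,\infty)$, with $S(\infty)=0$. Such functions are completely monotone, and they are the curves that a quadratic loss produces. Set

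$$\mathcal L_{D,B}=S(T)+\mathcal N,\qquad \mathcal N=\ell\int_0^TK(v)\min\Big\{1,\Big(\frac v{\rho T}\Big)^\alpha\Big\}\,dv.\tag{3.1}$$

For $\mu=1$ this is the objective of the K-scaling paper. Other values of $\mu$ are a modeling assumption, with $\mu=1/2$ motivated by Malladi et al. (2022).

**The SGD model.** Inputs are centered Gaussian with covariance $\Lambda=\operatorname{diag}(\lambda_j)$, where $\lambda_1\ge\lambda_2\ge\dots>0$, $\sum_j\lambda_j<\infty$ and $h\lambda_1\le1/2$. Labels are linear with coefficients $w^*$, plus independent $N(0,\sigma^2)$ noise with $\sigma>0$. The energies $a_j=\lambda_j(w_j^*)^2$ are summable, and infinitely many are nonzero.

SGD on half the squared error starts at zero and takes $N=\lfloor D/B\rfloor$ steps. Step $t$ averages over $B$ fresh samples and has LR $\eta_t=\int_{t-1}^t\eta(z)\,dz$. Let $\mathcal L_{D,B}=\mathbb E\|\Lambda^{1/2}(w_N-w^*)\|^2$. In this model $\mu=1$ and

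$$S(T)=\sum_ja_je^{-2\lambda_jT},\qquad K(T)=\sigma^2\sum_j\lambda_j^2e^{-2\lambda_jT}.$$

## 4 Rigidity of K-Scaling

**Theoretical setting.** Our definition of collapse includes both the shared-CBS and the separate-CBS laws of the K-scaling paper.

**Definition 4.1.** A model has *K-scaling* if there are

- continuous scales $B_\eta(D),B_r(D)\to\infty$ whose $\mu$-th powers are $o(D)$, and
- a continuous profile $F:(0,\infty)\to(0,1]$ with $F(x)=1$ exactly when $x\le1$,

such that, as $D\to\infty$,

$$\eta^\star\sim h\min\{1,(B/B_\eta)^\mu\},\qquad r^\star-F(B/B_r)\to0 .$$

For each $X>1$, the convergence must be uniform over all minimizers of (1.1) and all $B$ between $\min\{B_\eta,B_r\}/X$ and $X\max\{B_\eta,B_r\}$.

A positive function $f$ is *regularly varying* of index $a$, written $f\in\mathrm{RV}_a$, if $f(\tau T)/f(T)\to\tau^a$ as $T\to\infty$ for every $\tau>0$. Define the averaged kernel and a family of functions by

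$$\kappa(T)=\int_0^1u^\alpha K(uT)\,du,\qquad H_\gamma(\rho)=c(\rho)\,\frac{1+\alpha-\gamma+(1-\alpha)\rho^{-\gamma}}{2-\gamma}.$$

**Theorem 1 (Rigidity).** *In either model, K-scaling holds if and only if there are $s\ge0$ and $\gamma\in[2\alpha,1+\alpha]$ with*

$$|S'|\in\mathrm{RV}_{-s-1},\qquad\kappa\in\mathrm{RV}_{-\gamma},\qquad |S'|=o(\kappa).\tag{4.1}$$

*In that case, put $k=s+2-\gamma\ge1$. Any scales and profile satisfying Definition 4.1 obey*

$$B_\eta\sim B_r\in\mathrm{RV}_b,\qquad \mu b=1-1/k,\qquad F=F_{k,\gamma}.$$

*For $x>1$, $F_{k,\gamma}(x)=\rho/c(\rho)$, where $\rho\in(0,1)$ is the unique solution of*

$$c(\rho)^{-k}H_\gamma(\rho)=x^{\mu k}.\tag{4.2}$$

The proof is in Appendices A, B and D. The last condition in (4.1) says that the CBS diverges, and it holds whenever $k>1$. If $K\in\mathrm{RV}_{-\nu}$, then $\gamma=\min\{\nu,1+\alpha\}$. The K-scaling paper treats $\nu>1+\alpha$ and $\mu=1$, where (4.2) reduces to its Equation (4.5).

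**Why minimizers determine the loss model.** Each large intrinsic time is optimal in many situations: under pure decay at one budget, and under WSD at a continuum of larger budgets. Collapse makes all these optimality conditions agree with one profile. Eliminating the signal leaves a scalar autonomous differential equation for the local forgetting exponent. Its solutions are monotone. The profile determines both of their limits, so the exponent is constant.

**Sharp bounds on the exponents.** Under K-scaling, write $B_c=B_\eta$ and define

$$\theta=-\lim_{x\to\infty}\frac{\log F(x)}{\log x},\qquad \theta_0=-F'(1+),\qquad \beta=-\lim_{D\to\infty}\frac{\log\min\mathcal L_{D,\lceil B_c\rceil}}{\log D}.$$

**Corollary 4.2.** *Under K-scaling, $\theta=\mu k/\gamma$ and $\beta=s/k$, so the identity in (1.2) holds for every $p$. For linear decay:*

1. *The inequalities in (1.2) hold.*
2. *The profile steepens in log–log coordinates: $\theta/\theta_0\ge\min\{2,1/(1-\mu b)\}$.*
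3. *Every triple $(b,\theta,\beta)$ satisfying (1.2) with $0<\mu b<1$ is attained by an FSL model. If $\mu=1$, it is also attained by an SGD model.*

Two-sided power-law bounds, as assumed by Li et al. (2026), do not suffice for collapse.

**Example 4.3.** *Take SGD with $\lambda_j=j^{-3}$, $a_j=j^{-4}(2+\sin\log j)$ and $h\le1/2$. Then K-scaling fails for every $p$, every pair of scales and every profile.*

In this example $S\asymp T^{-1}$ and $K\asymp T^{-5/3}$. For linear decay, these exponents lie inside the range treated by the K-scaling paper.

## 5 Bounds at Finite Budgets

In the FSL model, two of these restrictions need neither a limit nor collapse. Suppose that, on an interval $\mathcal D$ of budgets, pure decay minimizes the loss when the ceiling is removed. Let $\mathcal L^*(D)$ be that minimum and $T^*(D)$ its intrinsic time, and assume that $T^*$ is positive and continuous. The corresponding peak reaches $h$ when $B^\mu$ equals $B_c^\mu:=(1-\alpha)hD/T^*$.

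**Proposition 5.1.** *Under these assumptions:*

1. *For linear decay, $B_c^\mu\,|d\mathcal L^*/d\log D|$ is nonincreasing on $\mathcal D$.*
2. *Suppose $B_c=CD^b$ on $\mathcal D$ with $\mu b<1$, and put $k=1/(1-\mu b)$. Consider a minimizer of (1.1) at $D\in\mathcal D$ and $B=xB_c$, $x>1$. If it has $\eta^\star=h$, $0<r^\star<1$ and $[\rho T,T]\subset T^*(\mathcal D)$, then*
$$F_{k,2\alpha}(x)\le r^\star\le F_{k,1+\alpha}(x).$$

Under these conditions, small-batch LR sweeps bracket the large-batch decay ratio without knowledge of $S$ or $K$. For linear decay, the lower and upper ends solve, respectively,

$$\frac{(2-r)^{k-1}}{r}=x^{\mu k},\qquad\frac{(2-r)^{k+1/2}}{r^{3/2}}=x^{\mu k}.$$

## 6 Revisiting the Calibrated K-Scaling Model

**Separate CBSs and clipped powers are not limit laws.** Theorem 1 excludes different exponents for the two CBSs, and also different leading constants. For linear decay and $b>0$, Corollary 4.2 gives $\theta>\theta_0$, which excludes $\min\{1,x^{-\theta}\}$. These formulas may still fit well over a finite range. If either one persists in the limit, its cause lies outside our two models.

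**Small data exponents require the new profiles.** With linear decay, the fast-forgetting regime has $\gamma=3/2$, and hence $\beta=(1+\mu b)/2\ge1/2$. It cannot describe a data exponent such as the $0.28$ reported by Hoffmann et al. (2022). The other endpoint, $\gamma=1$, allows every $\beta\in(0,1)$ and agrees with the forgetting exponent fitted by Wang et al. (2026).

**The fitted schedule predicts a loss exponent.** Section 7 of the K-scaling paper reports fitted decay ratios falling from $0.40$ to $0.33$ as BS quadruples at a fixed number of steps. This gives $\theta(1-b)\approx0.14$. If that number is read as an asymptotic exponent, (1.2) rules out $\mu=1$, which requires at least $2/3$. With $\mu=1/2$ it predicts $\beta$ between about $0.42$ and $0.68$. This is only an illustration, since the fit covers a finite range.

## 7 Conclusion and Discussion

In both models, Theorem 1 lists every K-scaling law that a choice of spectrum, target or completely monotone kernel can produce. The list has two continuous parameters and one CBS, and it ties the schedule exponents to the data exponent.

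**Scope.** Our results concern expected loss, power decay and a ceiling that does not depend on the budget. They do not cover warmup, cosine decay, momentum or feature learning, and they do not derive $\mu=1/2$ for Muon. Theorem 1 concerns collapse that becomes exact as $D\to\infty$. A quantitative version for approximate collapse remains open.

## A Intrinsic-Time Identities

**Standard facts.** We use the following from Bingham et al. (1987, Chapter 1).

- The limit defining $\mathrm{RV}_a$ is locally uniform in $\tau$.
- If $f\in\mathrm{RV}_a$ is continuous, then $\int_1^Tf\in\mathrm{RV}_{\max\{a+1,0\}}$. If $f$ is also integrable at infinity, then $a\le-1$ and $\int_T^\infty f\in\mathrm{RV}_{a+1}$.
- For $a>0$, each $f\in\mathrm{RV}_a$ has a continuous asymptotic inverse in $\mathrm{RV}_{1/a}$, unique up to $\sim$.
- Suppose the mass that a finite measure gives to $[0,\epsilon]$ varies regularly at $0$ with index $a>0$. Then its Laplace transform is in $\mathrm{RV}_{-a}$, and the absolute value of the derivative is in $\mathrm{RV}_{-a-1}$.

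We also use two facts from Widder (1941). Completely monotone functions on $(0,\infty)$ are exactly the Laplace transforms of positive measures on $[0,\infty)$. A signed measure on $\mathbb R$ is determined by its two-sided Laplace transform on any open interval of absolute convergence.

**The noise term.** The function $\kappa$ is positive and completely monotone. Put

$$n(T)=-\frac{T\kappa'(T)}{\kappa(T)},\qquad \omega(n)=\frac{1-\alpha}{2-n},\qquad g(T)=\frac{(T^2\kappa(T))'}{|S'(T)|}.$$

Differentiating $T^{1+\alpha}\kappa(T)=\int_0^Tv^\alpha K(v)\,dv$ gives

$$K=(1+\alpha)\kappa+T\kappa'=(1+\alpha-n)\kappa,\qquad\text{so}\quad0\le n\le1+\alpha.\tag{A.1}$$

In particular $(T^2\kappa)'=(2-n)T\kappa>0$. The decay phase contributes $\rho T\kappa(\rho T)$ to the integral in (3.1). Integrating (A.1) over the stable phase then gives

$$\mathcal N=\frac{V(T,\rho)}{(1-\alpha)D},\qquad V(T,\rho)=T^2c(\rho)\Big[\kappa(T)+\alpha\int_\rho^1\kappa(uT)\,du\Big].\tag{A.2}$$

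Finally, define

$$H(T,\rho)=c(\rho)\Big[1+\omega(n(T))\Big(\frac{\kappa(\rho T)}{\kappa(T)}-1\Big)\Big].$$

If $\kappa=T^{-\gamma}$, then $H(T,\rho)=H_\gamma(\rho)$.

**Lemma A.1.** *The following hold for any smooth positive $\kappa$ with $0\le n\le1+\alpha$.*

*(a) $\partial_\rho V(T,1)=0$. If $\rho=1$ minimizes $V(T,\cdot)$, then $n(T)\ge2\alpha$. If $n\ge2\alpha$ on $(0,T]$, then $V(T,\cdot)$ is strictly decreasing on $(0,1]$.*

*(b) Along a curve $Tc(\rho)=\text{const}$, we have $dV/dT=(T^2\kappa)'H(T,\rho)$.*

*(c) If $\rho<1$ and $n\ge2\alpha$ on $[\rho T,T]$, then $1<H_{2\alpha}(\rho)\le H(T,\rho)\le H_{1+\alpha}(\rho)$.*

*(d) For $\gamma\in[2\alpha,1+\alpha]$ and $k>0$, the function $c^{-k}H_\gamma$ decreases strictly from $\infty$ to $1$ on $(0,1]$.*

*Proof.* Differentiation gives

$$\partial_\rho V=\alpha T^2\Big[\kappa(T)+\alpha\int_\rho^1\kappa(uT)\,du-c\,\kappa(\rho T)\Big],\qquad \partial_\rho^2V=\alpha T^2\kappa(\rho T)\Big[\frac c\rho\,n(\rho T)-2\alpha\Big].\tag{A.3}$$

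Since $c(1)=1$ and $c(\rho)>\rho$ for $\rho<1$, this proves (a).

For (b), put $v=\rho T$. Then $V=Tc\,[T\kappa(T)+\alpha\int_v^T\kappa]$ and $Tc=(1-\alpha)T+\alpha v$. Along the curve, $dv/dT=-(1-\alpha)/\alpha$. Therefore

$$dV/dT=Tc\,\big[(1+\alpha-n(T))\kappa(T)+(1-\alpha)\kappa(v)\big]=(T^2\kappa)'H.$$

For (c), the ratio $\kappa(\rho T)/\kappa(T)$ lies between $\rho^{-2\alpha}$ and $\rho^{-1-\alpha}$, and $\omega$ is increasing. Two applications of AM–GM give $H_{2\alpha}=c(1+\rho^{-2\alpha})/2\ge c\rho^{-\alpha}>1$.

For (d), $c$ is increasing, and for $\rho<1$,

$$(2-\gamma)H_\gamma'=\alpha(1+\alpha-\gamma)+(1-\alpha)\rho^{-\gamma}\Big(\alpha-\frac{\gamma c}\rho\Big)\le\alpha(1-\alpha)(1-\rho^{-\gamma})<0.\qquad\square$$

The next lemma lets us treat both models together. It is trivial in the FSL model, and Appendix D proves it for SGD.

**Lemma A.2.** *If $B,T\to\infty$ and $\rho$ stays bounded away from zero, then*

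$$\mathcal L_{D,B}=S\big((1+o(1))T\big)+(1+o(1))\,\mathcal N.\tag{A.4}$$

*For all admissible schedules with $B\le D$,*

$$\mathcal L_{D,B}\ge S(2T)+\tfrac18(1-\alpha)\,\mathcal N.\tag{A.5}$$

## B Proof of Theorem 1

### B.1 Limits of the rescaled loss

Fix a sequence $D\to\infty$ and a reference scale $B_0$ with $B_0^\mu=o(D)$. Define

$$T_0=\frac{(1-\alpha)hD}{B_0^\mu},\qquad\tau=\frac T{T_0},\qquad y=\Big(\frac{B_0}B\Big)^\mu,\qquad\mathcal N_0=\frac{T_0^2\kappa(T_0)}{(1-\alpha)D}.$$

Then $\tau c(\rho)=y\eta/h$, so the ceiling reads $\tau c(\rho)\le y$. Put

$$\kappa_D(\tau)=\frac{\kappa(\tau T_0)}{\kappa(T_0)},\qquad S_D(\tau)=\frac{S(\tau T_0)-S(2T_0)}{\mathcal N_0},$$

and build $V_D$ from $\kappa_D$ as in (A.2). By (A.1), $\kappa_D(\tau)$ lies between $1$ and $\tau^{-2}$. Let $B\to\infty$, and let admissible points $(\tau,\rho)$ stay in a compact subset of $(0,\infty)\times(0,1]$. Lemma A.2 gives

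$$\frac{\mathcal L_{D,B}-S(2T_0)}{\mathcal N_0}=S_D(\tau+o(1))+V_D(\tau,\rho)+o(1).\tag{B.1}$$

**Lemma B.1.** *Consider a family of BS sequences tending to infinity. Suppose that along each one, minimizers converge to a point $(\tau,\rho)\in(0,\infty)\times(0,1]$. Let $\tau_*$ be the infimum of these values of $\tau$, and suppose $\tau_*\le1$.*

*Along a subsequence, $\kappa_D\to\bar\kappa$ on $(0,\infty)$ and $S_D\to\bar S$ on $(\tau_*,\infty)$, locally uniformly with all derivatives. The limits are analytic. Each limiting minimizer with $\tau>\tau_*$ minimizes*

$$J=\bar S+\bar V\quad\text{over}\quad\{\tau>\tau_*,\ 0<\rho\le1,\ \tau c(\rho)\le\liminf y\}.$$

Here and below, a bar marks a quantity built from $\bar\kappa$ and $\bar S$.

*Proof.* Take a limiting minimizer $(\tau,\rho)$. Compare it with the schedule that has the same peak and a fixed $\rho'\in(0,\rho)$. This schedule is admissible, and its rescaled time tends to $\tau'=\tau c(\rho)/c(\rho')>\tau$.

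Let $\tau<\tau_1<\tau_2<\tau'$. Optimality and (B.1) show that $S_D(\tau_1)-S_D(\tau_2)$ is bounded. By convexity, so is $|S_D'(\tau_2)|$. Since $\tau_2$ can be arbitrarily close to $\tau_*$, the functions $-S_D'$ are locally bounded on $(\tau_*,\infty)$.

A Laplace transform $f$ of a positive measure satisfies $|f(z)|\le f(\operatorname{Re}z)$. Montel's theorem therefore applies to $-S_D'$ and to $\kappa_D$. Together with $S_D(2)=0$, it gives the convergence. Every point with $\tau c<\liminf y$ is eventually admissible, so (B.1) and continuity of $J$ give the last claim. $\square$

The functions $\bar\kappa$ and $\bar K=(1+\alpha)\bar\kappa+\tau\bar\kappa'$ are completely monotone, being limits of such functions. Also $\bar\kappa>0$, and Lemma A.1 applies to it.

In B.2–B.4 we assume K-scaling. Let $\rho_x$ be the value of $\rho$ corresponding to $r=F(x)$.

### B.2 The two critical batch sizes agree

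If $B_r/B_\eta\not\to1$, one of the following cases holds along a sequence, for some $A>1$.

**The peak saturates first: $B_r\ge AB_\eta$.** Take $B_0=B_r$ and $B\sim xB_r$ for $x>1/A$. The limiting minimizers have $\rho=\rho_x$ and $\tau c(\rho)=y=x^{-\mu}$. Thus $\tau_*=0$.

For $1\le y<A^\mu$, the point $(y,1)$ minimizes $J$ on $\{\tau c\le y\}$. Decreasing $\tau$ shows that $\partial_\tau J(y,1)\le0$. Increasing $\tau$ along the ceiling shows that $\partial_\tau J(y,1)\ge0$, because $\partial_\rho J(y,1)=0$. So $J(\cdot,1)$ is constant on an interval, and by analyticity on all of $(0,\infty)$.

Every $(\tau,1)$ with $\tau\le1$ therefore minimizes $J$ on $\{\tau c\le1\}$. Lemma A.1(a) gives $\bar n\ge2\alpha$ on $(0,1]$, and then $J(\tau,\rho)>J(\tau,1)$ whenever $\tau\le1$ and $\rho<1$. For large $x$, the limiting minimizer is such a point. It is strictly worse than the admissible point $(x^{-\mu},1)$, a contradiction.

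**The decay shortens first: $B_\eta\ge AB_r$.** Take $B_0=B_\eta$ and $B\sim xB_r$ for $1\le x<A$. Now $\liminf y>1$, while the limiting minimizers have $\rho=\rho_x$ and $\tau c(\rho)=1$. Thus $\tau_*=1$. The minimizers with $x>1$ are interior, so $\partial_\rho\bar V=0$ along an arc of the curve $\tau c(\rho)=1$.

On this arc put $v=\rho\tau$, so that $\tau=1+p-pv$. By (A.3),

$$\tau\bar\kappa(\tau)+\alpha\int_v^\tau\bar\kappa=\bar\kappa(v)$$

for $v$ in an open subinterval of $(0,1)$. Differentiating in $v$ gives

$$-\bar\kappa'(v)-\alpha\bar\kappa(v)=p\,\bar K(1+p-pv).$$

Write $\bar\kappa(v)=\int e^{-\lambda v}\pi(d\lambda)$. The left side is the Laplace transform of $(\lambda-\alpha)\pi(d\lambda)$, which is supported on $[0,\infty)$. The right side is the transform of a nonnegative measure supported on $(-\infty,0]$.

By uniqueness the two measures are equal, so both are concentrated at $0$. The first has mass $-\alpha\pi\{0\}\le0$ there, so both vanish. Hence $\bar\kappa\propto e^{-\alpha v}$ and $\bar K\equiv0$. But $\bar K\equiv0$ means $\bar\kappa\propto v^{-1-\alpha}$, a contradiction.

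### B.3 A functional equation at every scale

We now know that $B_\eta\sim B_r$. Take $B_0=B_\eta$, any sequence $D\to\infty$, and $B\sim xB_0$ for $x>0$. The limiting minimizer is $(1,1)$ for $x\le1$. For $x>1$ it is $(\tau_x,\rho_x)$, where $\tau_x=x^{-\mu}/c(\rho_x)$. Apply Lemma B.1 with $\tau_*=0$.

Since $x$ can be arbitrarily small, $(1,1)$ minimizes $J$ with no ceiling. Hence $|\bar S'(1)|=2-\bar n(1)>0$. The completely monotone function $-\bar S'$ is therefore positive everywhere.

We have $\partial_\tau J(\tau,1)=|\bar S'|(\bar g-1)$. By Lemma A.1(b), the derivative of $J$ along a ceiling is $|\bar S'|(\bar g\bar H-1)$. The optimality conditions therefore give

$$\bar g(1)=1,\qquad\bar g'(1)\ge0,\qquad\bar n(1)\ge2\alpha,\qquad\bar g(\tau_x)\bar H(\tau_x,\rho_x)=1\quad(x>1).\tag{B.2}$$

Fix $A>0$. The function $T_0(D)$ is continuous and diverges, so there are budgets $D'\to\infty$ with $T_0(D')=AT_0(D)$. Repeat the argument along $D'$. The new limits of $\kappa_{D'}$ and $S'_{D'}$ are positive multiples of $\bar\kappa(A\,\cdot)$ and $\bar S'(A\,\cdot)$. The new $g$ equals $1$ at $1$, so it is $\bar g(A\,\cdot)/\bar g(A)$. Applying (B.2) for every $A$ yields

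$$\bar g'(T)\ge0,\qquad\bar n(T)\ge2\alpha,\qquad\frac{\bar g(T/\tau_x)}{\bar g(T)}=\bar H(T,\rho_x)\qquad(T>0,\ x>1).\tag{B.3}$$

### B.4 Only powers solve the equation

Put $G(t)=\log\bar g(e^t)$, and in this subsection write $n(t)=\bar n(e^t)$. Lemma A.1(c) gives $\bar H(T,\rho_x)>1$. So $G$ is nonconstant and $\tau_x<1$.

Apply the inverse function theorem to (B.3) at one point where $G'>0$. For $x$ near $1$, it gives $-\log\tau_x=\psi(-\log\rho_x)$, where $\psi$ is smooth near $0$ and $\psi(0)=0$. By continuity of $F$, the values $u=-\log\rho_x$ fill an interval $[0,u_0)$. On this interval $\psi$ is determined by $F$ alone, and $\psi(u)>0$ for $u>0$. For every $t\in\mathbb R$ and $u\in[0,u_0)$, (B.3) becomes

$$G(t+\psi(u))-G(t)=\log c(e^{-u})+\log\Big[1+\omega(n(t))\Big(e^{\int_{t-u}^tn}-1\Big)\Big].\tag{B.4}$$

**The profile identifies the exponents.** We claim that at most one pair $(k,\gamma)$ with $\gamma\in[2\alpha,1+\alpha]$ satisfies

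$$k\psi(u)=\log H_\gamma(e^{-u})\quad\text{for all small }u>0.\tag{B.5}$$

Any such $k$ is positive. Two solutions give functions $H_\gamma^{1/k}$ that agree on an interval, and hence on $(0,\infty)$ by analyticity. As $\rho\to\infty$, this function has order $\rho^{1/k}$ if $\gamma<1+\alpha$, and order $\rho^{-\alpha/k}$ if $\gamma=1+\alpha$. That determines $k$. As $\rho\to0$ it has order $\rho^{-\gamma/k}$, which determines $\gamma$.

**The local exponent is constant.** Let $\psi_1=\psi'(0)\ge0$, $\psi_2=\psi''(0)$ and

$$f(n)=n\,\omega(n)-\alpha=\frac{n-2\alpha}{2-n}.$$

The first two derivatives of (B.4) at $u=0$ are

$$\psi_1G'=f(n),\qquad\psi_2G'+\psi_1^2G''=\alpha(1-\alpha)+\omega\,(n^2-n')-\omega^2n^2.$$

If $\psi_1=0$, then $n\equiv2\alpha$. Otherwise, eliminating $G$ gives

$$\big(\psi_1f'(n)+\omega(n)\big)\,n'=\alpha(1-\alpha)+\omega(n)\big(1-\omega(n)\big)n^2-\frac{\psi_2}{\psi_1}f(n).$$

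The coefficient of $n'$ is positive for $n<2$. This is thus a smooth scalar autonomous equation, and $n$ is monotone. It has limits $n_\pm\in[2\alpha,1+\alpha]$ at $\pm\infty$, and $G'\to k_\pm=f(n_\pm)/\psi_1$. Letting $t\to\pm\infty$ in (B.4) shows that both pairs $(k_\pm,n_\pm)$ satisfy (B.5). Hence $n_+=n_-$.

In both cases $n$ equals a constant $\gamma$. The right side of (B.4) is then independent of $t$, so $G'$ is invariant under an interval of shifts. Thus $G'$ is a constant $k$, and $(k,\gamma)$ is the unique solution of (B.5).

**Returning to the original model.** We have shown that

$$\bar\kappa=\tau^{-\gamma},\qquad\bar g=\tau^k,\qquad|\bar S'|=(2-\gamma)\tau^{-s-1},\qquad s=k+\gamma-2,\tag{B.6}$$

with exponents that do not depend on the subsequence. Every sequence of times tending to infinity is eventually of the form $T_0(D)$. Hence $\kappa\in\mathrm{RV}_{-\gamma}$ and $|S'|\in\mathrm{RV}_{-s-1}$. Integrability of $S'$ gives $s\ge0$.

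The limit $|S_D'(1)|\to2-\gamma$ reads

$$D\sim\frac{2-\gamma}{1-\alpha}\,\frac{T_0\kappa(T_0)}{|S'(T_0)|},\qquad\text{equivalently}\qquad B_0^\mu\sim(2-\gamma)h\,\frac{\kappa(T_0)}{|S'(T_0)|}.\tag{B.7}$$

The first form gives $T_0\in\mathrm{RV}_{1/k}$, and so $B_0^\mu\in\mathrm{RV}_{1-1/k}$. Since $B_0\to\infty$, the second gives $|S'|=o(\kappa)$, and hence $k\ge1$. The last equation of (B.2) is now (4.2), whose solution is unique by Lemma A.1(d).

### B.5 Sufficiency

Assume (4.1). Choose a continuous $T_0(D)\to\infty$ satisfying (B.7), and let $B_\eta=B_r=B_0$ be the corresponding scale. It diverges and has $B_0^\mu=o(D)$. The rescaled curves converge to (B.6).

**The limiting problem.** Extend $J$ to $\rho=0$ by its limit, which may be $+\infty$. Since $\bar S(0+)=\infty$, the minimum on $\{\tau c\le y\}$ is attained. By Lemma A.1(a), $J$ decreases strictly in $\rho$. Also, $\partial_\tau J(\tau,1)$ has the sign of $\tau^k-1$. So for $y\ge1$ the unique minimizer is $(1,1)$.

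For $y<1$, a point below the ceiling can be improved by increasing $\rho$, or by increasing $\tau$ if $\rho=1$. Along the ceiling, $dJ/d\tau$ has the sign of $y^kc^{-k}H_\gamma(\rho)-1$. By Lemma A.1(d), the unique minimizer is given by (4.2) with $y=x^{-\mu}$.

**Convergence of minimizers.** Let $B/B_0\to x\in(0,\infty)$. By (B.1), the rescaled optimal values have limit superior at most $\min J$. The ceiling bounds $\tau$ from above. The bound $\mathcal L_{D,B}\ge S(2T)$ and $\bar S(0+)=\infty$ keep the optimal $\tau$ away from zero.

Suppose that minimizers tend to a point $(\tau,0)$. In the FSL model, Fatou's lemma bounds the limit inferior of their values below by $J(\tau,0)>\min J$. In the SGD model, $T\kappa(T)\le\int_0^\infty K<\infty$, so $\gamma\ge1$. Then $V_D\to\infty$ along the minimizers by Fatou's lemma, and (A.5) makes their values diverge. Both cases contradict the upper bound.

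So (B.1) applies to the minimizers, and they converge to the unique minimizer of $J$. This holds for every sequence with $B/B_0\to x$, and the limit is continuous in $x$. That gives the uniformity in Definition 4.1. $\square$

## C Proofs of Corollary 4.2, Example 4.3 and Proposition 5.1

**Corollary 4.2.** As $\rho\to0$, we have $H_\gamma\asymp\rho^{-\gamma}$ and $r\asymp\rho$. Hence $\theta=\mu k/\gamma$.

At $B\sim B_0$ the optimal loss is $S(2T_0)+O(\mathcal N_0)$, and it is eventually at least $S(3T_0)$. By (B.7) and convexity, $\mathcal N_0\asymp T_0|S'(T_0)|\le2S(T_0/2)$. Since $S\in\mathrm{RV}_{-s}$, the optimal loss has order $S(T_0)$, so $\beta=s/k$. Substituting $1/k=1-\mu b$ gives

$$\gamma=\frac{\mu}{\theta(1-\mu b)},\qquad\beta=1-(2-\gamma)(1-\mu b).$$

These imply the identity. For linear decay $\gamma\in[1,3/2]$, which gives part 1.

For part 2, differentiate with respect to $u=-\log\rho$ at $u=0$. Equation (4.2) gives $\mu k\,d\log x/du=f(\gamma)+k/2$, and $d\log r/du=-1/2$. Hence $\theta_0=\mu k/(k+2f(\gamma))$. Since $f(\gamma)=(\gamma-1)/(2-\gamma)\ge\gamma-1$,

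$$\frac\theta{\theta_0}\ge\frac{k+2(\gamma-1)}{1+(\gamma-1)}\ge\min\{k,2\}.$$

For part 3, the triple determines $k>1$, $\gamma\in[1,3/2]$ and $s=k+\gamma-2>0$. In the FSL model, take $S=(1+T)^{-s}$ and $K=(1+T)^{-\gamma}$.

For SGD, take $\lambda_j\propto j^{-1/(2-\gamma)}$ if $\gamma>1$, and $\lambda_j\propto1/(j\log^2(j+1))$ if $\gamma=1$, scaled so that $h\lambda_1\le1/2$. Let $a_j=\lambda_j^s-\lambda_{j+1}^s$. Then $\sum_{\lambda_j\le\epsilon}a_j\sim\epsilon^s$, and $\sum_{\lambda_j\le\epsilon}\lambda_j^2$ varies regularly at $0$ with index $\gamma$. The standard facts of Appendix A give (4.1). $\square$

**Example 4.3.** A Riemann sum in $z=j/(2T)^{1/3}$ gives

$$6T^2|S'(T)|=3\int_0^\infty z^{-7}e^{-z^{-3}}\Big(2+\sin\big(\log z+\tfrac13\log2T\big)\Big)dz+o(1).$$

The right side equals $2+\operatorname{Im}\big[\Gamma(2-i/3)(2T)^{i/3}\big]+o(1)$. Since $0<|\Gamma(2-i/3)|\le1$, its leading term is a positive, nonconstant periodic function of $\log T$. So $|S'|$ is not regularly varying, and Theorem 1 applies. $\square$

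**Proposition 5.1.** Optimality of pure decay gives $g(T^*(D))=(1-\alpha)D$. By Lemma A.1(a), it also gives $n\ge2\alpha$ on the interval $T^*(\mathcal D)$.

For part 1, $\mathcal L^*=\min_T\{S(T)+2T^2\kappa(T)/D\}$ is concave in $1/D$, with continuous supergradient $2T^{*2}\kappa(T^*)$. It is therefore differentiable. Also $T^*$ is nondecreasing, because $T^2\kappa$ is strictly increasing. We obtain

$$B_c^\mu\,|d\mathcal L^*/d\log D|=hT^*\kappa(T^*).$$

The right side is nonincreasing, since $n\ge1$ on $T^*(\mathcal D)$.

For part 2, $T^*\propto D^{1/k}$, so $g\propto T^k$ on $T^*(\mathcal D)$. By Lemma A.1(b), stationarity along the ceiling gives $g(T)H(T,\rho)=(1-\alpha)D=g(T^*)$. Since $T/T^*=x^{-\mu}/c(\rho)$, this says $x^{\mu k}=c^{-k}H(T,\rho)$. Parts (c) and (d) of Lemma A.1 give the two bounds. $\square$

## D Connection to Discrete SGD

We prove Lemma A.2 for SGD. Replacing $D$ by $NB$ multiplies $T$ by a factor in $[1/2,1]$. By (A.2), it multiplies $\mathcal N$ by at least $1/2$. If $T\to\infty$, then $N\to\infty$, and both factors tend to one by (A.1). We may therefore assume $D=NB$, provided we prove (A.5) with $1/4$ in place of $1/8$.

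**Exact risk decomposition.** We use the standard second-moment recursion (see, e.g., Wang et al., 2026). Put $u_t=\Lambda^{1/2}(w_t-w^*)$. Then $u_t=(I-\eta_t\Lambda)u_{t-1}+\eta_t\zeta_t$, where $\zeta_t$ is conditionally centered. By the Gaussian fourth-moment formula, its $j$-th coordinate has conditional variance $\lambda_j^2(\sigma^2+\|u_{t-1}\|^2+u_{t-1,j}^2)/B$. With $P_t(\lambda)=\prod_{i>t}(1-\eta_i\lambda)$,

$$\mathcal L_{D,B}=\sum_ja_jP_0(\lambda_j)^2+\frac1B\sum_{t,j}\eta_t^2\lambda_j^2P_t(\lambda_j)^2(\sigma^2+e_{t,j}),\qquad0\le e_{t,j}\le2\,\mathbb E\|u_{t-1}\|^2.\tag{D.1}$$

We will use $e^{-z-z^2}\le1-z\le e^{-z}$ on $[0,1/2]$. Telescoping gives $\sum_t\eta_t\lambda P_t(\lambda)\le1$. Applying (D.1) at an intermediate step $t$ therefore gives

$$\mathbb E\|u_t\|^2\le S(\eta_1+\dots+\eta_t)+\frac{h\operatorname{tr}\Lambda}B\Big(\sigma^2+2\max_{i<t}\mathbb E\|u_i\|^2\Big).$$

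For large $B$, induction yields, uniformly in $t$,

$$\mathbb E\|u_t\|^2\le S(\eta_1+\dots+\eta_t)+O(1/B).\tag{D.2}$$

**Signal.** The first sum in (D.1) lies between $S(2T)$ and $S(T)$. Fix $\delta>0$. Keeping only the terms with $\lambda_j\le\delta$ bounds the sum below by $S((1+h\delta)T)-S(0)e^{-2\delta T}$.

Some $j$ has $a_j>0$ and $(1+h\delta)\lambda_j<\delta$. That term alone shows that $S((1+h\delta)T)-S((1+2h\delta)T)$ eventually exceeds $S(0)e^{-2\delta T}$. So the sum is eventually at least $S((1+2h\delta)T)$. Since $\delta$ is arbitrary, it equals $S((1+o(1))T)$.

**Label noise.** Let $\varphi(v)=\eta\min\{1,(v/(\rho T))^\alpha\}$ be the LR when intrinsic time $v$ remains, and let $v_t=\sum_{i>t}\eta_i$. Then $\varphi(v_t)\le\eta_t\le\varphi(v_{t-1})$. On $(v_t,v_{t-1}]$ set $\tilde\varphi=\eta_t$ and $\tilde P=P_t(\lambda)$. Define

$$\tilde I(\lambda)=\sum_t\eta_t^2P_t(\lambda)^2=\int_0^T\tilde\varphi\tilde P^2\,dv,\qquad I(\lambda)=\int_0^T\varphi\,e^{-2\lambda v}\,dv.$$

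The $\sigma^2$ part of (D.1) is $\sigma^2B^{-1}\sum_j\lambda_j^2\tilde I(\lambda_j)$, and $\mathcal N$ is the same sum with $I$. We show that $\tilde I/I\to1$ uniformly over $0<\lambda\le\lambda_1$.

Let $U=\min\{T,1/\lambda\}$. For large $T$ we have $U\ge1/\lambda_1\ge h$. Substitute $v=U\xi$ and divide both integrals by $U\varphi(U)$. The function $\phi(\xi)=\varphi(U\xi)/\varphi(U)$ is concave and nondecreasing, with $\phi(0)=0$ and $\phi(1)=1$. Hence $\phi\ge\xi$ on $[0,1]$, $\phi\le1+\xi$, and $\phi'\le1+1/\xi$.

It follows that the rescaled $I$ is at least $e^{-2}/2$. Moreover $\tilde\varphi\le(2+\xi)\varphi(U)$ and $\tilde P\le e^{1/2-\lambda v}$, so both rescaled integrands are at most $C(2+\xi)e^{-2\xi}$. Finally,

$$\varphi(U)/U\le h(\rho T)^{-\alpha}\lambda_1^{1-\alpha}\to0.$$

On bounded ranges of $\xi$, both the mesh $\eta_t/U$ and the products $\lambda\eta_t$ therefore tend to zero. So the difference of the integrands tends to zero at each $\xi>0$, uniformly in $\lambda$. Dominated convergence gives $\tilde I/I\to1$.

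**Multiplicative noise.** For steps with $v_{t-1}\le T-\sqrt T$, (D.2) gives $e_{t,j}=o(1)$ uniformly. Their $e_{t,j}$ terms thus contribute $o(\mathcal N)$.

The remaining steps have total length at most $\sqrt T+h$, bounded $e_{t,j}$, and $v_t\ge T/2$. They contribute $O(\ell\sqrt T\,K(T/2))$. This is also $o(\mathcal N)$, because $\mathcal N\ge\ell K(T/2)\int_0^{T/2}(v/T)^\alpha dv$. This proves (A.4).

**The global lower bound.** For $z\in[t-1,t]$ we have $(N-z)/(N-t+1)\ge t-z$. Hence $\eta(z)\ge(t-z)^p\varphi(v_{t-1})$, and integrating gives $\tilde\varphi\ge(1-\alpha)\varphi$. Also $\tilde P^2\ge e^{-4\lambda v}$ and $\varphi(v/2)\ge\varphi(v)/2$. Therefore

$$\tilde I\ge(1-\alpha)\int_0^{T/2}\varphi(v)e^{-4\lambda v}\,dv\ge\frac{1-\alpha}4\,I.$$

Together with the signal bound $S(2T)$ and $e_{t,j}\ge0$, this proves (A.5). $\square$
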